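# Leading angle and the complexity of preconditioned symmetric eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence bounds for preconditioned eigensolvers involve a global condition number, although only one eigenvector is wanted. Shao and Chen proposed judging a preconditioner near that eigenvector, and introduced the leading angle for this purpose. We determine how far this idea goes when cost is measured in matrix–vector products and preconditioner solves.

For every prescribed spectral measure of the eigenvector with respect to the preconditioned matrix, one explicit integral bounds the cost of a new deterministic method from above and the worst-case cost of every randomized method from below. Suppose that the relative gap is at least $g$, where $g\le 1/300$, that the initial relative eigenvalue error is at most $g/100$, and that the target error satisfies $ge^{-1/\sqrt g}\le\varepsilon\le10^{-6}g$. Then the two bounds agree up to absolute constants in cost and accuracy.

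In this range, consider problems with leading angle at least $\vartheta\ge\pi/4$ and with condition number at most $\kappa_1$ on the eigenvector alone, where $\kappa_1\ge2$. Their complexity is of order $\sqrt{\kappa_1/g}\,\bigl(\log(g/\varepsilon)+\sqrt{\cot\vartheta}\,(g/\varepsilon)^{1/4}\bigr)$, with no bound on the global condition number. A variant started at random needs neither the gap nor the measure and loses a squared logarithm.

## 1 Introduction

We study the cost of computing the smallest eigenpair of
$$Au_1=\lambda_1Mu_1,$$
where $A,M\in\mathbb R^{n\times n}$ are symmetric positive definite and the eigenvalues are $\lambda_1<\lambda_2\le\dots\le\lambda_n$. A symmetric positive definite preconditioner $B$ is given, scaled so that $A\preceq B$. We fix a number $0<g\le1-\lambda_1/\lambda_2$ and measure accuracy by
$$\mathrm{err}(x)=1-\frac{\lambda_1}{\mathsf{Rq}(x)},\qquad \mathsf{Rq}(x)=\frac{x^{\mathsf T}Ax}{x^{\mathsf T}Mx}.$$

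**Preconditioned eigensolvers.** Let $\nu_{\min}$ be the smallest eigenvalue of $B^{-1}A$, and let $\kappa=1/\nu_{\min}$. Preconditioned steepest descent needs $O(\kappa/g)$ steps per digit [5]. The methods RAP [1] and EPIC [2] need $O(\sqrt{\kappa/g})$ steps per digit near the solution. Shift-and-invert schemes [7] with preconditioned inner solves have this cost up to logarithms. It is also the worst-case cost of Knyazev's benchmark [4], preconditioned conjugate gradients (PCG) applied to $(A-\lambda_1M)x=0$. All these bounds deteriorate when $B$ is poor in any direction.

**Local measures of a preconditioner.** Shao and Chen [1, Section 2.4] argue that eigenproblems ask less of $B$ than linear systems do, because the only relevant right-hand side is $Mu_1$. Their leading angle measures $B$ near $u_1$. The distortion angle of [3] is a related quantity, and tuned preconditioners [6] have a similar motivation.

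In [1, 3], however, the angles control the region of convergence and secondary factors, while the rate still contains $\kappa$. This leaves open whether information about $B$ on $u_1$ alone can control the cost, and which information is the right one.

**Regularization and lower bounds.** For linear equations, complexity under smoothness conditions on the solution is classical [8, 9]. We borrow Tikhonov regularization from that theory. Here the right-hand side is unknown, and smoothness refers to $B^{-1}A$, which need not commute with the operator $B^{-1}(A-\lambda_1M)$ to be inverted.

Lower bounds for randomized matrix–vector algorithms appear in [10–12]. They concern a single matrix with given gap or condition number. Ours prescribes the entire spectral distribution of $u_1$ under the preconditioner.

**Paper organization.** Section 2 introduces the spectral measure $\omega$ of $u_1$ and an explicit integral $\mathcal N(\varepsilon)$ that depends only on $\omega$ and $g$. Sections 3 and 4 prove the main result. For every $\omega$, every $g\le1/300$ and every $\varepsilon\le10^{-6}g$, the optimal worst-case cost of reducing the error from $g/100$ to $\varepsilon$ satisfies
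$$\mathcal N(C\varepsilon)\ \lesssim\ \text{cost}\ \lesssim\ \bigl(1+\sqrt g\log(g/\varepsilon)\bigr)\,\mathcal N(\varepsilon/C),\tag{1}$$
with an absolute constant $C$. The extra factor is at most $2$ when $\varepsilon\ge ge^{-1/\sqrt g}$. Neither side contains $\kappa$. Section 3 also treats random starts and gives problems on which the new method is exponentially faster than the PCG benchmark.

Section 5 converts (1) into sharp bounds in terms of the leading and distortion angles. Section 6 applies the upper bound to a Schrödinger preconditioner whose condition number is unbounded. Technical proofs are in the appendix.

**Notations.** We normalize $\|u_1\|_A=1$ and put $H=A-\lambda_1M$. Then
$$\mathrm{err}(x)=\frac{x^{\mathsf T}Hx}{x^{\mathsf T}Ax},\qquad g\,(A-Au_1u_1^{\mathsf T}A)\preceq H\preceq A.\tag{2}$$
The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants, except in Section 6.

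## 2 Spectral measure of the eigenvector

### 2.1 Cost model

An *operation* is a product of a vector with $A$, $M$ or $B^{-1}$. All other computation is free. A *warm start* is a vector $x_0$ with $\mathrm{err}(x_0)\le g/100$.

Consider a class of problems of unrestricted dimension. Its *complexity* is the least $k$ for which some randomized algorithm, using at most $k$ operations, reaches error $\varepsilon$ with probability at least $1/2$ on every problem in the class and from every warm start. The algorithm may know the parameters of the class.

### 2.2 The leading angle as a moment

The matrix $B^{-1}A$ is self-adjoint in the $A$ inner product, and its eigenvalues lie in $(0,1]$. Let $\Pi_\nu$ be its eigenprojectors.

**Definition 1.** The *spectral measure* of $u_1$ is the probability measure $\omega=\sum_\nu\|\Pi_\nu u_1\|_A^2\,\delta_\nu$.

For every polynomial $p$ we have $\|p(B^{-1}A)u_1\|_A^2=\int p^2\,d\omega$. Thus $\omega$ determines the convergence of PCG, started at zero, on the single system $Ax=\lambda_1Mu_1$.

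The leading angle of [1] at $u_1$ and the distortion angle of [3] are the angles in $(0,\pi/2]$ given by
$$\cos\vartheta=\max_{v^{\mathsf T}Bu_1=0}\frac{|v^{\mathsf T}Au_1|}{\|v\|_A},\qquad \sin\varphi=\frac1{\|u_1\|_B\|Au_1\|_{B^{-1}}}.$$
We call $\|u_1\|_B^2\in[1,\kappa]$ the *local condition number*.

**Lemma 2.** Let $X=1/\nu$, where $\nu$ has law $\omega$, and let $\bar X=\mathbb EX$. Then
$$\|u_1\|_B^2=\bar X,\qquad \cot^2\vartheta=\frac{\mathbb E(X-\bar X)^2}{\bar X^2},\qquad \cot^2\varphi=\bar X\,\mathbb E\frac1X-1=\mathbb E\frac{(X-\bar X)^2}{X\bar X}.$$

*Proof.* By definition, $\|u_1\|_B^2=\mathbb EX$ and $\|Au_1\|_{B^{-1}}^2=\mathbb E(1/X)$. The constraint on $v$ says that $v$ is $A$-orthogonal to $A^{-1}Bu_1$. Hence $\sin\vartheta$ is the $A$-cosine between $u_1$ and $A^{-1}Bu_1$, which equals $\bar X/(\mathbb EX^2)^{1/2}$. ∎

### 2.3 The error profile

**Definition 3.** For $t>0$, $0<s\le1$ and $0<\varepsilon\le g$, let
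$$\Phi(t)=\int_{(0,t/g]}\min\{1,t/\nu\}\,d\omega(\nu),\qquad t_\omega(s)=\min\{t:\Phi(t)\ge s\},$$
$$\mathcal N(\varepsilon)=\int_\varepsilon^g\frac{1}{\sqrt{t_\omega(s)}}\,\frac{ds}s.$$

The function $\Phi$ is nondecreasing and right-continuous. It vanishes for $t<g/\kappa$, and it satisfies $\Phi(g)\ge g$ and $\Phi(1)=1$. Therefore $g/\kappa\le t_\omega(s)\le g$ for $s\le g$, and
$$\mathcal N(\varepsilon)\le\sqrt{\kappa/g}\,\log(g/\varepsilon).$$
Informally, $t_\omega(s)^{-1/2}$ is the cost of halving an error of size $s$.

## 3 Regularized correction with preconditioning

### 3.1 The method

Each step solves a correction equation of Jacobi–Davidson type [13]. We add a Tikhonov term that pulls the poorly preconditioned part of the iterate towards zero. A polynomial filter selects that part.

**Lemma 4.** For $0<\tau\le1$ and an integer $m\ge0$, there is a polynomial $q_{\tau,m}$ of degree at most $(2m+1)\sqrt{8/\tau}$ such that, on $[0,1]$,
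$$0\le q_{\tau,m}\le1,\qquad 1-q_{\tau,m}(\nu)\le10\nu/\tau,\qquad q_{\tau,m}(\nu)\le2^{-m}\ \text{ for }\nu\ge\tau.\tag{3}$$

*Proof.* See Appendix A.1. ∎

**Algorithm 1 (Regularized correction with preconditioning).** The input consists of $x_0$, $g$ and numbers $t_j\in(0,g]$. For $j=0,1,\dots$:

1. Normalize $\|x_j\|_A=1$. Set $\rho=\mathsf{Rq}(x_j)$, $\beta=t_j/100$, $q=q_{t_j/g,\,j+4}$ and
$$G=A-\rho M+g\,(Ax_j)(Ax_j)^{\mathsf T}.$$
2. Apply $\lceil46/\sqrt{t_j}\rceil$ steps of Chebyshev iteration for the interval $[\beta,3]$, started at zero, to
$$(B^{-1}G+\beta I)\,d=B^{-1}(A-\rho M)x_j+\beta\,q(B^{-1}A)\,x_j.$$
3. Set $x_{j+1}=x_j-\tilde d$, where $\tilde d$ is the result.

No product with $B$ occurs. Step $j$ takes $O\bigl(t_j^{-1/2}(1+j\sqrt g)\bigr)$ operations.

### 3.2 Analysis for convergence rate

**Lemma 5.** Let $s_j=2^{-j}g/100$. If $\mathrm{err}(x_j)\le s_j$ and $\Phi(t_j)\le s_j/100$, then $\mathrm{err}(x_{j+1})\le s_{j+1}$.

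*Proof.* The method is invariant under congruence and under scaling of $M$, so assume $B=I$ and $\lambda_1=1$. Drop the index $j$ and put $\eta=\mathrm{err}(x)$. Then $\rho=1/(1-\eta)\le1.0102$ and $A-\rho M=\rho(H-\eta A)$.

*The matrix $G$.* By (2), the $A$-sine between $x$ and $u_1$ is at most $\sqrt{\eta/g}\le1/10$. This sine is the norm of the difference of the $A$-orthogonal projectors onto the two vectors. Hence $H+gAxx^{\mathsf T}A\succeq0.9\,gA$, and therefore
$$\tfrac34gA\preceq G\preceq2A,\qquad H\preceq G+\rho\eta A\preceq1.02\,G.\tag{4}$$
Let $R=\beta(G+\beta I)^{-1}$. For $y>0$ we have $\beta^2y/(y+\beta)^2\le\min\{y,\beta,\beta^2/y\}$. Together with (4), this gives
$$\|Rv\|_G^2\le\min\Bigl\{2\|v\|_A^2,\ \ \beta\|v\|^2,\ \ \frac{4\beta^2}{3g}\|v\|_{A^{-1}}^2\Bigr\}.\tag{5}$$
These inequalities do not require $G$ and $A$ to commute.

*The exact correction.* Put $\alpha=1/(x^{\mathsf T}Au_1)$ and $e=x-\alpha u_1$. Then
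$$1\le\alpha^2\le1/0.99,\qquad x^{\mathsf T}Ae=0,\qquad \|e\|_A^2\le\alpha^2\eta/g,\qquad \|e\|_G^2\le\rho\eta.$$
Also $(A-\rho M)x=Ge-\alpha\rho\eta Au_1$. Thus the exact solution $d$ satisfies
$$e-d=R\bigl(I-q(A)\bigr)e+\frac{\alpha\rho\eta}{\beta}RAu_1-\alpha R\,q(A)u_1.\tag{6}$$
By (3) and the last bound in (5), the first two terms have $G$-norms at most
$$\frac{2\beta}{\sqrt{3g}}\cdot\frac{10g}{t}\,\|e\|_A\le0.12\sqrt s\qquad\text{and}\qquad\frac{2|\alpha|\rho\eta}{\sqrt{3g}}\le0.12\sqrt s.$$

For the third term, split $q(A)u_1=v_1+v_2+v_3$ according to $\nu\le t$, $t<\nu\le t/g$ and $\nu>t/g$. Apply the first bound in (5) to $v_1$ and the second to $v_2$ and $v_3$:
$$\|Rv_1\|_G^2\le2\,\omega((0,t]),\qquad \|Rv_2\|_G^2\le\int_{(t,t/g]}\frac t\nu\,d\omega,\qquad \|Rv_3\|_G^2\le\frac{4^{-j-4}g}{100}\le\frac s{100}.$$
So the third term has norm at most $|\alpha|\bigl(\sqrt{3\Phi(t)}+0.1\sqrt s\bigr)\le0.28\sqrt s$. It follows that $\|e-d\|_G\le0.52\sqrt s$ and $\|d\|_G\le1.53\sqrt s$.

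*The inexact correction.* The spectrum of $G+\beta I$ lies in $[\beta,3]$. We have $d-\tilde d=p(G+\beta I)d$, where $|p|\le1/100$ on this interval. Hence
$$\|e-\tilde d\|_G\le0.54\sqrt s,$$
and (4) gives $\|e-\tilde d\|_A\le0.07$. Since $x_{j+1}=\alpha u_1+(e-\tilde d)$,
$$\mathrm{err}(x_{j+1})\le\frac{1.02\cdot0.54^2}{0.93^2}\,s<\frac s2.\qquad∎$$

**Theorem 6.** Let $\varepsilon\le g/100$ and $t_j=t_\omega(s_j/100)/2$. From every warm start, Algorithm 1 reaches error $\varepsilon$ within
$$O\Bigl(\bigl(1+\sqrt g\log(g/\varepsilon)\bigr)\,\mathcal N(\varepsilon/200)\Bigr)$$
operations.

*Proof.* By Lemma 5 it suffices to perform the steps with $s_j>\varepsilon$, for which $j\le\log_2(g/\varepsilon)$. Since $t_\omega$ is nondecreasing,
$$t_\omega(s_j/100)^{-1/2}\log2\le\int_{s_j/200}^{s_j/100}t_\omega(s)^{-1/2}\,\frac{ds}s.$$
Summing over $j$ proves the claim. ∎

If $t_j=g/(2\kappa)$, the choice $q=0$ satisfies (3) at every eigenvalue of $B^{-1}A$. The same proof then recovers the familiar bound $O(\sqrt{\kappa/g}\log(g/\varepsilon))$ without the extra factor.

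**Example 7.** Define $T\in\mathbb R^{(n-1)\times(n-1)}$ by $4y^{\mathsf T}Ty=y_1^2+\sum_i(y_{i+1}-y_i)^2$. Take $B=I$, $A=1\oplus T$ and $M=1\oplus T/2$. Then $\omega=\delta_1$ and we may take $g=1/2$. From the warm start $x_0=(1,\mathbf 1/5)$, Algorithm 1 needs $O(\log^2(1/\varepsilon))$ operations for every $n$.

The $k$th iterate of the PCG benchmark is $(1,y)=p(H)x_0$, where $p(0)=1$ and $\deg p\le k$. For $k\le n-2$ we have $y_{k+1}=1/5$, so $y^{\mathsf T}Ty\ge1/(100(k+1))$. Its error is therefore at least $\mathrm{err}(x_0)/(k+1)$. For large $n$, the benchmark needs $\Omega(1/\varepsilon)$ steps.

### 3.3 Random initial vectors

To obtain a warm start, we use the inverse-free iteration of Golub and Ye [14] with a new random vector in every round.

**Algorithm 2.** Start from any $x\ne0$. In each round:

1. Set $\rho=\mathsf{Rq}(x)$ and $S=B^{-1}(A-\rho M)$, and draw $\xi\sim N(0,I)$.
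2. Let $y$ minimize $y^{\mathsf T}(A-\rho M)y$ over the $B$-unit vectors in $\mathrm{span}\{S^iB^{-1}\xi:0\le i\le k\}$.
3. Replace $x$ by $y$ if $\mathsf{Rq}(y)<\rho$.

Every basis vector is $B^{-1}$ times a known vector. Hence $B$ inner products are available through co-iterates, as in [1].

**Theorem 8.** Let $0<t\le1$, $0<\delta<1/2$ and $\Gamma\ge n\,\mathrm{cond}(M)\lambda_n/\lambda_1$. Put
$$L=\log\frac{2\Gamma}{t\delta},\qquad \Psi(t)=\int\min\{1,t/\nu\}\,d\omega(\nu).$$
With $O(L)$ rounds and $k=O(L/\sqrt t)$, Algorithm 2 gives $\mathrm{err}(x)<2\Psi(t)$ with probability at least $1-\delta$. The gap plays no role.

*Proof.* See Appendix A.2. ∎

**Corollary 9.** Let $\varepsilon\le g/200$ and $t_*=t_\omega(\varepsilon/100)$. There is a method that is given only $\varepsilon$, $\delta$ and $\Gamma$ and that, with probability at least $1-\delta$, has found a vector of error at most $\varepsilon$ after
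$$O\Bigl(t_*^{-1/2}\log^2\frac{\Gamma}{t_*\varepsilon\delta}\Bigr)$$
operations. Moreover, $t_*^{-1/2}\lesssim\mathcal N(\varepsilon/200)$.

*Proof.* For $t=1,\frac12,\frac14,\dots$, run Algorithm 2. From its output, run $\lceil\log_2(1/\varepsilon)\rceil$ steps of Algorithm 1 with $t_j\equiv t$, once for each dyadic guess $g'\in[\max\{t,100\varepsilon\},1)$. Abandon a run if an iterate vanishes, and keep the iterate with the smallest Rayleigh quotient. The cost for one value of $t$ is $O\bigl(t^{-1/2}(L^2+\log^2(1/\varepsilon))\bigr)$.

Take the first $t\le t_*/1600$ and the guess $g'\in(g/2,g]$. For $t\le t'$ we have $\Psi(t)\le\Phi(t')+gt/t'$. The choice $t'=t_*/2$ gives $2\Psi(t)\le g'/100$, so Theorem 8 supplies a warm start. The profile defined with $g'$, evaluated at $t$, is at most $\Phi(2t)\le\varepsilon/100$. Lemma 5 therefore applies until the error is at most $\varepsilon$. The costs sum geometrically in $t$, and the last assertion follows from monotonicity of $t_\omega$. ∎

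The corollary does not provide a stopping test.

## 4 Lower bound for every spectral measure

### 4.1 A family of hard problems

As in classical lower bounds [8], information in our problems travels along paths by one vertex per operation. To prescribe $\omega$ exactly, we decouple the paths in $A$ and $B$ and join them only through $M$. A final congruence makes $M=I$.

The next lemma handles randomization. It is a simple form of the reduction of adaptive algorithms to block Krylov methods in [11].

**Lemma 10.** Fix matrices $X_i\in\mathbb R^{n\times n}$ and a vector $x_0\neq0$, and let $U$ be a Haar orthogonal matrix. Suppose an algorithm receives $Ux_0$, performs $k$ products with the matrices $UX_iU^{\mathsf T}$, and outputs $x$.

The experiment can be coupled with independent standard Gaussian vectors $\xi_1,\dots,\xi_{k+1}$ so that the following holds. Let $\mathcal S_0\subset\mathcal S_1\subset\cdots$ be subspaces with $x_0,\xi_1,\dots,\xi_{k+1}\in\mathcal S_0$ and $X_i\mathcal S_l\subset\mathcal S_{l+1}$ for all $i,l$. Then $U^{\mathsf T}x\in\mathcal S_k$.

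*Proof.* See Appendix A.3. ∎

For the rest of this section, $\omega$ is any finitely supported probability measure on $(0,1]$, and $g\le1/300$.

**Proposition 11.** Let $\omega_1,\dots,\omega_J$ be nonzero measures with $\sum_j\omega_j\le\omega/2$. Let the functions $\gamma_j$ and positive integers $\ell_j$ satisfy
$$9g\le\gamma_j(\nu)\le\tfrac1{32},\qquad32\,\gamma_j(\nu)\,\nu\,\ell_j^2\le1\qquad\text{for }\nu\in\operatorname{supp}\omega_j.$$
Suppose that $c_j=\int\gamma_j\,d\omega_j$ satisfies $c_1\le g/200$ and $c_{j+1}\le c_j/4$.

Then, for every algorithm using $k<\sum_j\ell_j$ operations, there are a problem and a warm start on which its error is at least $c_J/11$ with probability at least $9/10$. The problem has $M=I$, spectral measure $\omega$, gap at least $g$, and $\nu_{\min}\ge\min\{1/2,\min\operatorname{supp}\omega\}$.

*Proof.* We identify quadratic forms with their matrices.

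*Step 1: a network.* For each $j$ and each $\nu\in\operatorname{supp}\omega_j$, take a path with vertices $(j,\nu,i)$, $0\le i\le\ell_j$. The *level* of this vertex is $\ell_1+\dots+\ell_{j-1}+i$. Let $V$ be the space of functions on all vertices. Put $m_{j\nu}=\omega_j(\{\nu\})$ and $c_{j\nu}=\gamma_j(\nu)m_{j\nu}$.

For $y\in V$, set $\bar y_0=0$ and $\bar y_j=c_j^{-1}\sum_\nu c_{j\nu}y_{j\nu\ell_j}$, and define
$$\begin{aligned}
D(y)&=\sum_{j,\nu}m_{j\nu}\Bigl(\frac{y_{j\nu0}^2+y_{j\nu\ell_j}^2}4+\frac1{2\ell_j+2}\sum_{i=0}^{\ell_j}y_{j\nu i}^2\Bigr),\\
P(y)&=\sum_{j,\nu}c_{j\nu}\ell_j\sum_{i=1}^{\ell_j}(y_{j\nu i}-y_{j\nu,i-1})^2,\\
K(y)&=\sum_{j,\nu}c_{j\nu}(y_{j\nu0}-\bar y_{j-1})^2.
\end{aligned}$$
Let $F=P+K$. Write $F_{j\nu}$ for its terms with indices $j,\nu$, and let $F_j=\sum_\nu F_{j\nu}$. The Cauchy–Schwarz inequality gives
$$c_{j\nu}\max_i|y_{j\nu i}-\bar y_{j-1}|^2\le2F_{j\nu}(y),\qquad c_j|\bar y_j-\bar y_{j-1}|^2\le2F_j(y).\tag{7}$$
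We have $m_{j\nu}\le c_{j\nu}/(9g)$, and $c_j/c_i\le4^{i-j}$ for $i\le j$. Hence (7) and Young's convolution inequality give
$$D(y)\le\frac2{9g}\sum_j\Bigl(\sum_{i\le j}2^{i-j}\sqrt{F_i(y)}\Bigr)^2\le\frac8{9g}F(y).$$
Summing the increments in (7) also bounds $\bar y_J$. We obtain
$$g(D+P)\preceq F,\qquad \bar y_J^2\le2F(y)\sum_jc_j^{-1}\le\frac8{3c_J}F(y).\tag{8}$$

By Jensen's inequality,
$$K(y)\le2\sum_{j,\nu}c_{j\nu}(y_{j\nu0}^2+y_{j\nu\ell_j}^2)\le D(y)/4.$$
Also $K(\mathbf 1)=c_1$. On the path $(j,\nu)$ we have $\nu P\preceq16\nu\gamma_j(\nu)\ell_j^2D\preceq D/2$.

*Step 2: the pencil.* Let $\omega_0=\omega-\sum_j\omega_j$, whose mass $m_0$ is at least $1/2$. A vector $x$ consists of *root* coordinates $z_\nu$, $\nu\in\operatorname{supp}\omega$, and of $N$ copies $y^1,\dots,y^N\in V$. We regard the copies as one element of $V\otimes\mathbb R^N$. Let $\bar z=m_0^{-1}\int z\,d\omega_0$, and define
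$$\begin{aligned}
A(x)&=\int z^2\,d\omega_0+\sum_r(D+P)(y^r),\\
H(x)&=\tfrac12\int(z-\bar z)^2\,d\omega_0+F(y^1-\bar z\mathbf 1)+\sum_{r\ge2}F(y^r).
\end{aligned}$$
Set $M=A-H$. The terms in $P$ cancel, and $K(y-\bar z\mathbf 1)\le D(y)/2+2c_1\bar z^2$. Therefore $M\succ0$.

Let $u_1$ equal one on the root and the first copy, and zero elsewhere. Then $Hu_1=0$ and $\|u_1\|_A=1$, so $\lambda_1=1$. By (8), $H\succeq gA$ on the hyperplane $\bar z=0$. The min–max principle shows that the gap is at least $g$. The indicator $x_0$ of the root has error $c_1/m_0\le g/100$, so it is a warm start.

Define $B^{-1}$ blockwise. It equals $\nu/\omega_0(\{\nu\})$ on the coordinate $z_\nu$, and
$$\nu\,(D^{-1}-\nu D^{-1}PD^{-1})$$
on every copy of the path $(j,\nu)$. On such a path the eigenvalues of $B^{-1}A$ are $(1-\mu)(\nu+\mu)$, where $\mu\in[0,1/2]$ runs over the eigenvalues of $\nu D^{-1}P$. They lie in $[\min\{\nu,1/2\},1]$.

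The constant vector on that path is an eigenvector with eigenvalue $\nu$ and squared $A$-norm $m_{j\nu}$. Hence $A\preceq B$, and the spectral measure of $u_1$ is exactly $\omega$.

*Step 3: what the algorithm can reach.* Let $\mathcal W_l$ consist of the vectors supported on the root and on the levels at most $l$ of the first copy. For a subspace $\mathcal R\subset\mathbb R^N$, put
$$\mathcal S_l=\mathcal W_l+V\otimes\mathcal R.$$
Both $A$ and $B^{-1}$ map $\mathcal S_l$ into $\mathcal S_{l+1}$.

The matrix $M$ is block diagonal. One block is $\mathcal W_0$. Every other block is one level of one copy, and there $M$ agrees with $D-K$. Thus $M^{\pm1/2}$ preserves $\mathcal W_l$ and differs from $0\oplus\bigl((D-K)^{\pm1/2}\otimes I\bigr)$ by a matrix with range in $\mathcal W_0$. It follows that $M^{\pm1/2}$ preserves $\mathcal S_l$.

Give the algorithm a Haar rotation of the congruent problem
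$$\bigl(M^{-1/2}AM^{-1/2},\ I,\ M^{-1/2}BM^{-1/2}\bigr)$$
and of the start $M^{1/2}x_0$. Apply Lemma 10. View the non-root part of each $\xi_i$ as a $\dim V\times N$ matrix, and let $\mathcal R$ be the span of all their rows. In the original coordinates, the output lies in $\mathcal S_k$.

The law of $\mathcal R$ is rotation invariant, and $\dim\mathcal R\le(k+1)\dim V$. Take $N=20(k+1)\dim V$. By Markov's inequality, $\mathrm{dist}(e_1,\mathcal R)^2\ge1/2$ with probability at least $9/10$.

*Step 4: the error.* Assume this event. The non-root part of the output $x$ is $y\otimes e_1$ plus an element of $V\otimes\mathcal R$, where $y$ vanishes on the last level. Projecting onto $V\otimes\mathcal R^\perp$ and using (8), we get
$$H(x)\ge\tfrac12F(y-\bar z\mathbf 1)\ge\tfrac3{16}c_J\bar z^2.$$
The vector $x-\bar zu_1$ has root mean zero. Therefore
$$A(x)\le2\bar z^2+2H(x)/g\le11H(x)/c_J.$$
Averaging over rotations yields one fixed rotation with the asserted failure probability. ∎

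### 4.2 Matching the upper bound

Let $Q(p)=\min\{\tau:\omega((0,\tau])\ge p\}$ be the quantile function of $\omega$.

**Lemma 12.** Let $r_j=4^{-j}g$ and $\tau_j=Q(4^{-j})$. For $J\ge2$,
$$\mathcal N(5r_J)\le5\Bigl(\sum_{j=0}^J(g\tau_j)^{-1/2}+t_\omega(r_J)^{-1/2}\Bigr).$$

*Proof.* See Appendix A.4. ∎

**Theorem 13.** Let $g\le1/300$ and $\varepsilon\le10^{-6}g$. For every finitely supported probability measure $\omega$ on $(0,1]$, the problems with $M=I$, spectral measure $\omega$ and gap at least $g$ have complexity at least
$$\mathcal N(5\cdot10^4\,\varepsilon)/340.$$

*Proof.* Choose $J$ with $2200\varepsilon<r_J\le8800\varepsilon$. We apply Proposition 11 twice.

First, use stages indexed by $j=0,\dots,J$. Let $\omega_j$ be $1/1350$ times the image under $Q$ of Lebesgue measure on $(4^{-j-1},4^{-j}]$. It is supported in $(0,\tau_j]$. Take $\gamma_j=9g$ and $\ell_j=\lfloor(288g\tau_j)^{-1/2}\rfloor\ge1$. Then
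$$c_j=r_j/200,\qquad \ell_j\ge(g\tau_j)^{-1/2}/34.$$

Second, use a single stage. Put $t=t_\omega(r_J)\le g$, and let $\gamma(\nu)=\min\{1/32,9t/\nu\}$ on $(0,t/g]$. Its integral against $\omega$ over this interval is at least $\Phi(t)/32\ge r_J/32$. Scale the restriction of $\omega$ to $(0,t/g]$ by a factor at most $1/2$ so that the integral becomes $r_J/200$. Take $\ell=\lfloor(288t)^{-1/2}\rfloor\ge t^{-1/2}/34$.

In both cases the error bound of Proposition 11 is $r_J/2200>\varepsilon$. By Lemma 12, one of the two total lengths is at least $\mathcal N(5r_J)/340$. Finally, $5r_J\le5\cdot10^4\varepsilon$. ∎

Theorems 6 and 13 prove (1).

## 5 Complexity in terms of the leading angle

**Theorem 14.** Let $2\le\kappa_1\le\kappa\le\infty$ with $\kappa_1$ finite, and let $0<\vartheta\le\pi/2$. Let $g\le1/300$ and $ge^{-1/\sqrt g}\le\varepsilon\le10^{-6}g$. Consider the problems with gap at least $g$, with $\nu_{\min}\ge1/\kappa$ and $\|u_1\|_B^2\le\kappa_1$, and with leading angle at least $\vartheta$. Their complexity is of order
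$$\frac1{\sqrt g}\int_{\varepsilon/g}^1\sqrt{\kappa_{\rm eff}(p)}\,\frac{dp}p,\qquad \kappa_{\rm eff}(p)=\min\Bigl\{\kappa,\ \frac{\kappa_1}p,\ \kappa_1\Bigl(1+\frac{\cot\vartheta}{\sqrt p}\Bigr)\Bigr\}.\tag{9}$$
If the angle condition is instead that the distortion angle is at least $\varphi$, the same holds with $\cot^2\varphi/p$ in place of $\cot\vartheta/\sqrt p$. The lower bounds hold for all $\varepsilon\le10^{-6}g$.

*Proof.* In both cases $\kappa_{\rm eff}(p)$ is nonincreasing and $p\,\kappa_{\rm eff}(p)$ is nondecreasing. A constant factor in $p$ therefore changes $\kappa_{\rm eff}$ by at most a constant factor.

*Upper bound.* We always have $\Phi(t)\le\kappa_1t$, and $\Phi(t)=0$ for $t<g/\kappa$. Suppose $t\le g/(2\kappa_1)$ and $\nu\le t/g$. Then $X=1/\nu\ge2\bar X$, so
$$tX\le\frac{4t(X-\bar X)^2}X\le\frac{4t^2}g(X-\bar X)^2.$$
By Lemma 2, for such $t$ the two classes satisfy, respectively,
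$$\Phi(t)\le\frac{4\kappa_1^2t^2\cot^2\vartheta}g\qquad\text{and}\qquad\Phi(t)\le4\kappa_1t\cot^2\varphi.$$
Hence $t_\omega(pg)\ge g/(4\kappa_{\rm eff}(p))$ throughout either class. Run Algorithm 1 with $t_j=g/\bigl(8\kappa_{\rm eff}(s_j/(100g))\bigr)$ and sum the costs as in Theorem 6.

*Lower bound.* Fix $p\in(0,1]$. Let $X$ equal $X_0=\kappa_1/2$ with probability $1-p$, and $X_1=\kappa_{\rm eff}(p)/2\ge X_0$ with probability $p$. Then $X_0\le\bar X\le\kappa_1$, and
$$\frac{\mathbb E(X-\bar X)^2}{\bar X^2}\le p\Bigl(\frac{X_1}{X_0}-1\Bigr)^2,\qquad \bar X\,\mathbb E\frac1X-1\le p\Bigl(\frac{X_1}{X_0}-1\Bigr).$$
By Lemma 2 and the bound on $\nu_{\min}$ in Proposition 11, the hard problems for this measure belong to the class. Moreover $\Phi(g/X_1)\ge pg$, so $t_\omega(s)\le g/X_1$ for $s\le pg$.

For $p\ge10^6\varepsilon/g$, Theorem 13 now gives a lower bound of order
$$\sqrt{\kappa_{\rm eff}(p)/g}\,\bigl(1+\log(pg/\varepsilon)\bigr).\tag{10}$$
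By the first paragraph of the proof, this extends to all $p\in[\varepsilon/g,1]$.

Up to a factor $2$, the function $\kappa_{\rm eff}$ consists of a bounded number of pieces proportional to $1$, $p^{-1/2}$ or $p^{-1}$. A constant piece contributes to (9) at most a multiple of (10) at its right endpoint. Any other piece contributes at most a multiple of (10) at its left endpoint. This proves the lower bound. ∎

**Corollary 15.** In Theorem 14, let $\kappa=\infty$ and $\vartheta,\varphi\ge\pi/4$. The two complexities are of order
$$\sqrt{\frac{\kappa_1}g}\Bigl(\log\frac g\varepsilon+\sqrt{\cot\vartheta}\,\Bigl(\frac g\varepsilon\Bigr)^{1/4}\Bigr)\qquad\text{and}\qquad\sqrt{\frac{\kappa_1}g}\Bigl(\log\frac g\varepsilon+\cot\varphi\,\Bigl(\frac g\varepsilon\Bigr)^{1/2}\Bigr).$$

Within this range of $\varepsilon$, the local condition number replaces the global one in the accelerated rate, down to an error of order $g\cot^2\vartheta$. At much smaller errors, the best guarantee after $k$ operations decays like $k^{-4}$ under a bound on the leading angle. Under a bound on the distortion angle it decays only like $k^{-2}$. Unless the angle equals $\pi/2$, neither bound gives linear convergence uniformly in $\kappa$.

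## 6 Schrödinger eigenvalue problems with a product preconditioner

Consider a periodic grid in dimension $d$, with spacing $h\le1$ and at least three points in each direction. Let $\Delta_h$ be the standard finite difference Laplacian. Let $w\ge1$ be a grid function with $|w_i-w_j|\le h$ for neighbors $i,j$, and put $W=\mathrm{diag}(w)$. Take
$$A=-\Delta_h+W^2,\qquad M=I,\qquad B=b_d\,W(I-\Delta_h)W.$$
Preconditioners of this form were proposed by Antoine, Levitt and Tang [16]. A solve with $B$ costs two fast Fourier transforms.

A coordinate vector at the maximum of $w$ shows that $\kappa\gtrsim\min\{\max w^2,h^{-2}\}$. For the harmonic potential $w^2=1+|x|^2$, this grows without bound as the grid is refined and the box is enlarged. The spectral measure of $u_1$ nevertheless stays under control.

**Theorem 16.** There is a constant $b_d$, depending only on $d$, such that $A\preceq B$ and
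$$\omega((0,\tau])\le Ce^{-c/\sqrt\tau}\qquad(0<\tau\le1).$$
Consequently, from a warm start, Algorithm 1 reaches any error $\varepsilon\le g/100$ in
$$O\bigl(g^{-1/2}\log^2(1/\varepsilon)+\log^3(1/\varepsilon)\bigr)$$
operations. The constants depend only on $d$ and an upper bound for $\lambda_1$, and not on $h$ or the size of the box.

*Proof.* The tail bound is proved in Appendix A.5. Since $\Phi(t)\le\omega((0,t/g])$, it gives $t_\omega(s)^{-1/2}\lesssim g^{-1/2}\log(C/s)$ for $s\le g$. Now apply Theorem 6. ∎

## 7 Concluding remarks

In the sense of (1), the worst-case cost of a preconditioned eigenproblem is determined by the gap and by the spectral measure of the wanted eigenvector. The leading angle is a normalized second moment of this measure, and Theorem 14 states what it can guarantee.

We do not know whether the factor $1+\sqrt g\log(g/\varepsilon)$ can be removed at exponentially small errors. The constants are not optimized, and the method has not been tested numerically. Several eigenpairs are not treated, and the upper bounds are not claimed for RAP or LOBPCG.

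## Appendix A Proof of some theoretical results

### A.1 Proof of Lemma 4

Let $\ell=\lceil\sqrt{8/\tau}\,\rceil$, so that $\ell^2\le15/\tau$. With $\nu=\sin^2\psi$, the Fejér kernel
$$f(\nu)=\frac{\sin^2\ell\psi}{\ell^2\sin^2\psi}=\frac1{\ell^2}\sum_{a,b=1}^\ell\cos\bigl(2(a-b)\psi\bigr)$$
is a polynomial of degree $\ell-1$ in $\nu$. It satisfies $0\le f\le1$ on $[0,1]$ and $f\le1/8$ on $[\tau,1]$. From $|\sin a\psi|\le|a||\sin\psi|$ we get $1-f\le\ell^2\nu/3\le5\nu/\tau$.

Apply the standard majority amplification
$$q=\sum_{i>m}\binom{2m+1}if^i(1-f)^{2m+1-i}.$$
Markov's inequality for the binomial distribution gives $1-q\le2(1-f)$. Also $q\le4^mf^{m+1}$. These bounds prove (3). ∎

### A.2 Proof of Theorem 8

Call a round *active* if $\eta=\mathrm{err}(x)\ge2\Psi(t)$. The error never increases, so it suffices to bound the number of active rounds. Let $-\theta$ be the smallest eigenvalue of $S$, with $B$-unit eigenvector $v$. All eigenvalues of $S$ are at most $1$.

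*An active round has $\theta\ge t$.* Let $w=\sum_{\nu>t}\Pi_\nu u_1$ and $m=\omega((0,t])\le\Psi(t)<1/2$. Since $Hu_1=0$ and $H\preceq A$, we have $w^{\mathsf T}Hw\le m$. Hence
$$(1-\eta)\,w^{\mathsf T}(A-\rho M)w=w^{\mathsf T}(H-\eta A)w\le m-\eta(1-m)\le m-\Psi(t)=-t\|w\|_B^2.$$

*The Krylov space detects this eigenvalue.* Let $p$ be the Chebyshev polynomial of degree $k$ for $[-7\theta/8,1]$, with maximum modulus one there. Then $|p(-\theta)|\ge\frac12e^{ck\sqrt t}$ for an absolute constant $c>0$. The vector $z=p(S)B^{-1}\xi$ satisfies
$$\langle z,(S+\tfrac34\theta I)z\rangle_B\le-\tfrac\theta4\,p(-\theta)^2(v^{\mathsf T}\xi)^2+(1+\theta)\,\xi^{\mathsf T}B^{-1}\xi.$$
From $\rho\,v^{\mathsf T}Mv\ge\theta$ we get $\|v\|^2\ge t/(\lambda_n\|M\|)$. Also $\operatorname{tr}B^{-1}\le n\|M^{-1}\|/\lambda_1$. The Gaussian density bound and Markov's inequality therefore give
$$\frac{\xi^{\mathsf T}B^{-1}\xi}{(v^{\mathsf T}\xi)^2}\le\frac\Gamma{t\,\delta'^3}$$
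with probability at least $1-2\delta'$, conditionally on the earlier rounds.

Take $\delta'$ to be $\delta/2$ divided by the number of rounds, and $k=O(L/\sqrt t)$ large enough. Then, with probability at least $1-\delta$, every active round has
$$\tilde\theta:=-y^{\mathsf T}(A-\rho M)y\ge\tfrac34\theta.$$

*Counting rounds.* We use the argument of Radzik [15]. Let $\mu=y^{\mathsf T}My$, so that the next shift is $\rho-\tilde\theta/\mu$. If the next round, marked by primes, is also active, then
$$-\tfrac43\tilde\theta\le y'^{\mathsf T}(A-\rho M)y'=-\tilde\theta'-\tilde\theta\mu'/\mu.$$
Thus $\tilde\theta'/\tilde\theta+\mu'/\mu\le4/3$, which implies $\tilde\theta'\mu'\le\frac49\tilde\theta\mu$. Since $\tilde\theta\le\lambda_n\mu$ and $\mu\le1/\lambda_1$, every active round satisfies
$$(3t/4)^2/\lambda_n\le\tilde\theta\mu\le\lambda_n/\lambda_1^2.$$
Hence there are $O(L)$ active rounds. ∎

### A.3 Proof of Lemma 10

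Fix the random seed of the algorithm. We reveal $U$ gradually on a subspace $\mathcal K$, which is initially $\mathrm{span}\{x_0\}$. Conditionally on what has been revealed, $U$ is a uniformly random isometry from $\mathcal K^\perp$ onto $(U\mathcal K)^\perp$.

Let $z$ be the $i$th vector submitted, where the output counts as the last one. It depends only on the revealed data. If $z\notin U\mathcal K$, consider its normalized component orthogonal to $U\mathcal K$. The preimage of this component is uniform on the unit sphere of $\mathcal K^\perp$. Generate it by projecting $\xi_i$ onto $\mathcal K^\perp$ and normalizing, and add it to $\mathcal K$. Now $U^{\mathsf T}z\in\mathcal K$.

If $z$ is a query to $UX_aU^{\mathsf T}$, also add $X_aU^{\mathsf T}z$ to $\mathcal K$ and reveal its image. Both extensions preserve the conditional law. By induction, $\mathcal K\subset\mathcal S_l$ after $l$ products. Processing the output adds at most $\xi_{k+1}\in\mathcal S_0$. ∎

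### A.4 Proof of Lemma 12

Put $t_*=t_\omega(r_J)$ and, for $0\le j\le J$,
$$\hat t_j=\min\Bigl\{2^{J-j}t_*,\ \min_{j\le i\le J}2^{i-j}g\tau_i\Bigr\}.$$
Let $t<\hat t_j$. Write $\Phi(t)$ as an integral over $p\in(0,1]$ by substituting $\nu=Q(p)$, and split the range into three parts.

- For $p>4^{-j}$ we have $\nu\ge\tau_j>t/g$, so the integrand vanishes.
- For $4^{-i}<p\le4^{1-i}$ with $j<i\le J$, the integrand is at most $t/\tau_i\le2^{i-j}g$. These intervals contribute at most $3r_j$ in total.
- For $p\le4^{-J}$, put $t'=2^{j-J}t<t_*$. The integrand is at most $2^{J-j}\min\{1,t'/\nu\}$, and $t'/\nu<g$ when $\nu>t'/g$. This part contributes at most $2^{J-j}\bigl(\Phi(t')+4^{-J}g\bigr)<2r_j$.

Thus $\Phi(t)<5r_j$, and so $t_\omega(5r_j)\ge\hat t_j$. Therefore
$$\mathcal N(5r_J)\le\log4\sum_{j=1}^J\hat t_j^{-1/2}\le\frac{\log4}{1-2^{-1/2}}\Bigl(t_*^{-1/2}+\sum_{i=0}^J(g\tau_i)^{-1/2}\Bigr).$$
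The constant is less than $5$. ∎

### A.5 Proof of the tail bound in Theorem 16

We use exponential weights in the manner of Agmon [17]. Products of grid functions are pointwise. Let $K_h=I-\Delta_h$, so that $I\preceq K_h\preceq A$.

Let $\psi$ and $\psi'$ be positive grid functions whose logarithms change by at most $2h$ along an edge. On every edge,
$$|\psi_iy_i-\psi_jy_j|\le\psi_i\bigl(|y_i-y_j|+7h|y_j|\bigr).$$
The Cauchy–Schwarz inequality then gives
$$|(\psi z)^{\mathsf T}K_h(\psi'y)|\le C_d\max(\psi\psi')\,\|z\|_{K_h}\|y\|_{K_h}.\tag{11}$$
Taking $\psi=\psi'=1/w$ shows that $A\preceq B$ for $b_d=C_d+1$.

Let $\phi=e^{aw}$ with $0\le a\le a_0=1/(2\sqrt d)$. Expanding over the edges gives
$$\|\phi y\|_A^2=(\phi^2y)^{\mathsf T}Ay+h^{-2}\sum_{\text{edges}}(\phi_i-\phi_j)^2y_iy_j.$$
Since $(\phi_i-\phi_j)^2\le2a^2h^2\phi_i\phi_j$, the last term is at most $2da^2\|\phi y\|^2\le\frac12\|\phi y\|_A^2$. Hence
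$$\|\phi y\|_A^2\le2(\phi^2y)^{\mathsf T}Ay.\tag{12}$$

For $y=u_1$, the right side of (12) is $2\lambda_1\|\phi u_1\|^2$. The points with $w^2\ge4\lambda_1$ contribute at most $\frac12\|\phi u_1\|_A^2$ to it. At the other points, $\phi\le e^{2a_0\sqrt{\lambda_1}}$. As $\lambda_1\|u_1\|^2=1$, we obtain
$$\|e^{a_0w}u_1\|_A^2\le C_1:=4e^{4a_0\sqrt{\lambda_1}}.$$

Now let $0\le b<a\le a_0$ and $z=A^{-1}By$. Apply (12) to $z$ with $\phi=e^{bw}$. Then apply (11) to $e^{bw}z$ and $e^{aw}y$, with $\psi=we^{bw}$ and $\psi'=we^{-aw}$. Since $\psi\psi'\le(a-b)^{-2}$, this gives
$$\|e^{bw}A^{-1}By\|_A\le\frac{2b_dC_d}{(a-b)^2}\,\|e^{aw}y\|_A.$$
Use this inequality $m$ times, lowering the exponent by $a_0/m$ each time. For a constant $C_2$ depending only on $d$,
$$\int\nu^{-2m}\,d\omega=\|(A^{-1}B)^mu_1\|_A^2\le C_1(C_2m^2)^{2m}.$$
Hence $\omega((0,\tau])\le C_1(C_2m^2\tau)^{2m}$. The choice $m=\lfloor(eC_2\tau)^{-1/2}\rfloor$ gives $\omega((0,\tau])\le C_1e^{-2m}$, which also holds when $m=0$. ∎
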